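# Filter Budgets of Multivariate Fields of Experts on Periodic Textures at Low Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much a field of experts can gain from multivariate potentials when it denoises a sum of about $r$ sinusoids with random on-grid frequencies. The model is fixed, the contrast-to-noise ratio tends to infinity, and the potentials are differences of differentiable convex Lipschitz functions. With $K$ experts of $d$ channels, any choice of stationary points retains on average at least a fraction $\exp(-Kd^2/r)$ of the noise. We then count the filters, of unrestricted support, needed to reduce this fraction to $\varepsilon\le 1/2$, for $r$ large enough and $\varepsilon$ at least four times the oracle level. Univariate potentials need $\Theta(r\ln(1/\varepsilon))$ filters. With $m=\min\{d,\ln(1/\varepsilon)\}$, the $\ell_\infty$ potentials of Ducotterd and Unser divide this number by at most $O(\ln(2+m))$, and their $\ell_2$ variant multiplies it by $\Theta(d)$. Moreau envelopes of the nuclear norm, applied to a Hankel matrix of responses, divide it by $\Theta(m)$, which is optimal.

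## I. Introduction

Variational denoising estimates an image $\mathbf x\in\mathbb R^n$ from noisy data $\mathbf y=\mathbf x+\sigma\mathbf z$ through the minimization of an energy $\frac12\|\mathbf v-\mathbf y\|_2^2+\lambda R(\mathbf v)$. In a field of experts (FoE) [1], [2], the regularizer is

$$
R(\mathbf v)=\sum_{k=1}^K\sum_{t}\psi_k\big((\mathbf W_k\mathbf v)_t\big),\tag{1}
$$

where $t$ runs over the pixels, $\mathbf W_k$ stacks $d$ convolutions, and $\psi_k\colon\mathbb R^d\to\mathbb R$ is a potential. The classic models have $d=1$.

The multivariate fields of experts (MFoE) of Ducotterd and Unser [3] take $d>1$ and build $\psi_k$ from Moreau envelopes of the $\ell_\infty$-norm. The authors support this norm by experiments and by the fact that, composed with a large enough linear map, it approximates every other norm. They compare models at an equal number $F=Kd$ of filters and point to periodic patterns as a particular strength. This raises two questions. At a given $F$, how much can the grouping of channels gain on periodic patterns? Does the $\ell_\infty$-norm realize that gain?

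We answer these questions for random sums of sinusoids in the low-noise limit. We make four contributions.

- **A Limit for General Potentials:** We bound the noise that (1) can remove whenever the potentials are differences of differentiable convex Lipschitz functions. The bound holds for all filters, all $\lambda$, and all stationary points.
- **An Optimal Potential:** We attain the resulting filter budget up to a constant, in the range of Corollary 1, by replacing the $\ell_\infty$-norm with a Hankel nuclear norm. The energy is strongly convex.
- **The Limit of the MFoE:** We prove that the saving of $\ell_\infty$ groups over univariate models is at most logarithmic in the optimal saving.
- **Local Filters:** On one random sinusoid in a large image, an MFoE of fixed size removes a vanishing fraction of the noise. One Hankel expert with three $(7\times7)$ filters removes almost all of it.

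## II. Related Work

The comparison between potentials has been mainly empirical. In [3], the $\ell_\infty$ model outperforms the weakly convex ridge regularizer [2], while the $\ell_2$ variant is on par with a univariate model. Haouchat, Ducotterd, and Unser [4] fit free-form and radial multivariate potentials on fixed filters. We know of no earlier lower bound on the number of filters that these models need to reach a given risk.

For convex regularizers, low-noise behavior is known to be governed by the subdifferential at the clean signal. This underlies the cosparse model [5], model subspaces [6], and the risk formula of Oymak and Hassibi [7]. Our Lemmas 1 and 5 adapt that idea to differences of convex functions.

Our analysis identifies a univariate FoE with a Bloom filter [8] on the set of frequencies, or equivalently with the first stage of a group-testing scheme. The constant $(\ln2)^2$, and the use of a correlation inequality to prove that it is optimal, come from Mézard and Toninelli [9]. Our entropy lemma is in the spirit of the counting bound for approximate membership [10]. Multivariate experts replace binary tests by sums of subspaces and by refinements of partitions. The bounds for these two structures (Lemmas 3 and 4) are the main technical novelty.

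The ingredients of our potential also have precedents. Hankel nuclear norms are used for spectral compressed sensing [11], and hashing of frequencies is combined with Prony-type decoding in sparse Fourier transforms [12]. Spectral functions of filter responses appear in Hessian Schatten-norm regularization [13]. Concave spectral penalties that keep the energy convex appear in [14].

## III. Description of the Model

### A. Notations and Definitions

Images are indexed by $t\in\mathbb Z_N^2$, with $N\ge3$ odd and $n=N^2$. Convolutions are real and circular. The set $\Omega$ contains one frequency from each pair $\{\omega,-\omega\}$ with $\omega\neq0$, so that $M=|\Omega|=(n-1)/2$. We denote by $E_\omega$ the plane spanned by $\cos(2\pi\,\omega\cdot t/N)$ and $\sin(2\pi\,\omega\cdot t/N)$, and by $\mathbf v_\omega$ the component of $\mathbf v$ in that plane.

A random set of *rate* $p$ contains each element of $\Omega$ independently with probability $p$. Except in Theorem 3, the set $S$ of *active* frequencies has rate $p\in(0,1)$, and

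$$r=pM$$

is its expected size. Given $S$, the texture $\mathbf x$ is standard Gaussian on $\bigoplus_{\omega\in S}E_\omega$. The noise $\mathbf z\sim\mathcal N(\mathbf 0,\mathbf I)$ is independent of $(S,\mathbf x)$.

For a norm $\|\cdot\|$ on a Euclidean space, with dual unit ball $\mathcal B$, the Moreau envelope and its gradient are

$$
\rho_\mu(\mathbf u)=\min_{\mathbf w}\Big(\|\mathbf w\|+\tfrac1{2\mu}\|\mathbf w-\mathbf u\|_2^2\Big),\qquad \nabla\rho_\mu(\mathbf u)=\operatorname{Proj}_{\mathcal B}(\mathbf u/\mu).\tag{2}
$$

### B. Potentials

A potential is *admissible* if $\psi=\psi^+-\psi^-$, where $\psi^\pm$ are convex, differentiable, and globally Lipschitz. This includes Student-$t$ potentials and the potentials whose derivative is a linear spline with constant extension. It also includes the potentials of [3],

$$
\psi(\mathbf u)=\mu\rho_\mu(\mathbf u)-\mu\rho_{\tau\mu}(\mathbf Q\mathbf u),\tag{3}
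$$

which we call $\ell_\infty$ or $\ell_2$ potentials according to the norm. Our lower bounds allow any $\mathbf Q\in\mathbb R^{d\times d}$ and $\mu,\tau>0$, chosen separately for each expert.

We add one family. Let $b=\lceil d/2\rceil$, index the channels from zero, and set

$$
\mathcal H\mathbf u=b^{-1/2}\,[u_{i+j}]_{i,j=0}^{b-1},\qquad \psi(\mathbf u)=\mu\rho_\mu(\mathcal H\mathbf u)-\mu\rho_{\tau\mu}(\mathcal H\mathbf u),\tag{4}
$$

where $\tau>1$ and $\rho_\mu$ is the envelope of the nuclear norm on symmetric matrices. This *Hankel potential* is the sum of the scalar potential (3), with $\mathbf Q=1$, over the eigenvalues of $\mathcal H\mathbf u$. It is admissible and nonnegative and, for odd $d$, it vanishes only at the origin. Since $\|\mathcal H\|\le1$, it is a difference of two convex functions with nonexpansive gradients, so its gradient is nonexpansive too. It thus keeps the properties that [3, Theorem 1] secures for (3). Its evaluation costs one eigendecomposition of size $b$.

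### C. The Low-Noise Regime

We fix $R$ and $\lambda>0$, and let $\hat{\mathbf x}_\sigma$ be any measurably chosen stationary point of

$$
f_\sigma(\mathbf v)=\tfrac12\|\mathbf v-\mathbf y\|_2^2+\lambda\sigma^2R(\mathbf v/\sigma).\tag{5}
$$

For (3), this scaling makes $\mu$ proportional to $\sigma$, which is the leading term of the noise dependence in [3]. Equivalently, (5) denoises $\mathbf x/\sigma$ at unit noise with a fixed model. The limit $\sigma\to0$ therefore also describes a trained model at a fixed noise level as the contrast grows.

With $\boldsymbol\Pi$ the projector on zero-mean images, the *residual noise* is

$$
\varepsilon_\sigma=\frac{\mathbb E\|\boldsymbol\Pi(\hat{\mathbf x}_\sigma-\mathbf x)\|_2^2}{(n-1)\sigma^2},\qquad \underline\varepsilon=\liminf_{\sigma\to0}\varepsilon_\sigma,\qquad\overline\varepsilon=\limsup_{\sigma\to0}\varepsilon_\sigma.\tag{6}
$$

The data $\mathbf y$ have residual noise $1$. The oracle that projects on the active frequencies has residual noise $p$.

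## IV. Main Results

### A. Lower Bounds

**Theorem 1.** *For any filters, any $\lambda>0$, and any choice of stationary points, the following hold.*

*(a) For admissible potentials,* $\ \underline\varepsilon\ge\max\{1-Kd/r,\ \exp(-Kd^2/r)\}$.

*(b) For admissible potentials with $d=1$,* $\ \underline\varepsilon\ge\exp(-(\ln2)^2K/r)$.

*(c) For $\ell_2$ potentials,* $\ \underline\varepsilon\ge3^{-K/r}$.

*(d) For $\ell_\infty$ potentials, with an absolute constant $C$,*

$$
\underline\varepsilon\ge\exp\Big(-C\,\frac{Kd}{r}\,\ln\Big(2+\min\Big\{d,\frac{Kd}{r}\Big\}\Big)\Big).
$$

The mechanism is simplest for $d=1$. The passband of a filter is a pool of frequencies. A single active frequency in the pool drives the potential into its asymptotically affine tails, which disables the expert on the whole pool. Noise is thus removed only at frequencies that belong to an entirely inactive pool. Part (b) limits the gain to $2.09\,K/r$ dB. The proof is in Appendices A and B.

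### B. Constructions

**Theorem 2.** *Let $p\le1/2$ and $r\ge3d\ln(1/p)$. In each case below, there is a model with zero-mean filters of unrestricted support, a stacked filter matrix of norm $\|\mathbf W\|_2=1$, and a strongly convex energy that satisfies the stated bound.*

*(a) With Hankel potentials and $Kd\ge32r$,* $\ \overline\varepsilon\le3p+\exp(-Kd^2/(128r))$.

*(b) With $\ell_\infty$ potentials, a divisor $q$ of $N$ such that $3\le q\le d/3$, and $Kq\ge48r$,* $\ \overline\varepsilon\le3p+\exp(-Kq/(96r))$.

*(c) With univariate, $\ell_2$, or $\ell_\infty$ potentials and $K\ge16r$,* $\ \overline\varepsilon\le3p+\exp(-K/(32r))$.

*The potentials in (b) and (c) have $\mathbf Q=\mathbf I$ and $\tau>1$. Moreover, if $T\geq1$ is a fixed integer, $r\to\infty$, $p\to0$, and $K/r\to T/\ln2$, then univariate models achieve $\overline\varepsilon\to2^{-T}$. Hence, the constant in Theorem 1(b) is optimal.*

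A Hankel expert keeps working until its pool contains $b$ active frequencies. Its pool can then be of order $d$ times larger, while its probability of failure is exponentially small in $d$. These two effects produce the factor $d^2$.

In (b), one $\ell_\infty$ expert does the work of $q$ univariate experts, although only its largest channels count at each pixel. The texture itself assigns the pixels to $q$ different pools. The proof is in Appendix C.

### C. The Filter Budget

The *budget* of a family of potentials is the least $F=Kd$ for which some model in the family has $\overline\varepsilon\le\varepsilon$.

**Corollary 1.** *Let $r\ge3d\ln(1/p)$ and $4p\le\varepsilon\le1/2$. Set $\Lambda=\ln(1/\varepsilon)$ and $m=\min\{d,\Lambda\}$. Up to absolute constants, the budgets are those of Table I. The upper bound for $\ell_\infty$ potentials assumes that $d\le9$ or that $N$ has a divisor in $[d/9,d/3]$.*

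**Table I.** Number of filters needed to reach the residual noise $\varepsilon$.

| Potentials | Necessary | Sufficient |
|---|---|---|
| $\ell_2$, $d$ channels | $d\,r\Lambda$ | $d\,r\Lambda$ |
| Univariate | $r\Lambda$ | $r\Lambda$ |
| $\ell_\infty$, $d$ channels | $r\Lambda/\ln(2+m)$ | $r\Lambda$ |
| Hankel, $d$ channels | $r\Lambda/m$ | $r\Lambda/m$ |
| All admissible, $d$ channels | $r\Lambda/m$ | $r\Lambda/m$ |

For example, take $r=\sqrt n$ and ask for four times the oracle error. Univariate models need of order $r\ln n$ filters. By Theorem 1(d), $\ell_\infty$ groups of any size need at least of order $r\ln n/\ln\ln n$. Hankel groups with $d\approx\ln n$ need only $O(r)$, which is the order of the number of sinusoids. The corollary is derived in Appendix D.

### D. A Single Sinusoid with Local Filters

The discussion of quadrature filters in [3] is based on one pure harmonic. For that signal and filters of bounded support, the separation is much larger.

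**Theorem 3.** *Let $S$ consist of one frequency drawn uniformly from $\Omega$.*

*(a) If the filters are supported in an $(s\times s)$ window, and the potentials are $\ell_\infty$, $\ell_2$, or univariate admissible, then $\underline\varepsilon\ge1-4Kd^2s/N$.*

*(b) One Hankel expert with three zero-mean $(7\times7)$ filters achieves $\overline\varepsilon\le3/N$ with a strongly convex energy.*

As $N$ grows with $K$, $d$, and $s$ fixed, the two bounds tend to $1$ and $0$. Any benefit of quadrature in the MFoE on this signal thus disappears at high contrast in large images. The proof is in Appendix E.

## V. Conclusion

For random on-grid sinusoids at low noise, we have determined the order of the best filter budget among admissible $d$-variate potentials, in the range of Corollary 1. A Hankel nuclear norm attains it within the Moreau-envelope design of the MFoE, while the $\ell_\infty$-norm obtains at most a logarithm of the available saving.

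We have not decided whether $\ell_\infty$ groups can actually gain this logarithm, which is at most of order $\ln(2+\ln(1/\varepsilon))$. Our constructions also take $\lambda$ large. The results make no prediction for natural images at moderate noise, where both $\ell_\infty$ and radial groups have been found useful [3], [4].

## Appendix

Throughout, $\mathbf e_\sigma=(\hat{\mathbf x}_\sigma-\mathbf x)/\sigma$. Stationarity in (5) reads

$$
\mathbf e_\sigma+\lambda\nabla R(\mathbf x/\sigma+\mathbf e_\sigma)=\mathbf z.\tag{7}
$$

Since $\nabla R$ is bounded, $\|\mathbf e_\sigma-\mathbf z\|_2$ is bounded by a constant that depends only on the model.

We use Harris' inequality [15]: for increasing events in independent Bernoulli variables, the probability of the intersection is at least the product of the probabilities. We also use the elementary inequality

$$
\ln(y)\ln(1-y)\le(\ln2)^2,\qquad 0<y<1.\tag{8}
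$$

### A. Proof of Theorem 1(a)–(c)

**Masked frequencies.** For an admissible potential, let $h^\pm(\mathbf u)=\lim_{a\to\infty}\psi^\pm(a\mathbf u)/a$. These functions are finite and convex.

Let $\mathcal L$ be a family of subspaces that contains $\mathbb R^d$ and is closed under intersection. Write $\overline V$ for its smallest member that contains $V$. We call $\mathcal L$ *adapted* to $\psi$ if, for every subspace $V$ and almost every $\mathbf u\in V$, both $h^\pm$ have a two-sided derivative at $\mathbf u$ along each direction of $\overline V$. We use three adapted families.

1. For any admissible potential, take all subspaces. A finite convex function on $V$ is differentiable almost everywhere on $V$.
2. For an $\ell_2$ potential, take $\{\mathbf 0\}$, $\ker\mathbf Q$, and $\mathbb R^d$. Here, $h^+=\mu\|\cdot\|_2$ is smooth away from the origin, while $h^-=\mu\|\mathbf Q\cdot\|_2$ is zero on $\ker\mathbf Q$ and smooth elsewhere.
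3. For an $\ell_\infty$ potential, $h^+/\mu$ and $h^-/\mu$ are the maxima of two lists of $2d$ linear forms, $(\pm u_i)_i$ and $(\pm(\mathbf Q\mathbf u)_i)_i$. Take all intersections of subspaces $\{\phi=\phi'\}$ with $\phi,\phi'$ in the same list. At almost every $\mathbf u\in V$, two such forms tie only if they agree on $V$, hence on $\overline V$. The restrictions of $h^\pm$ to $\overline V$ are then linear near $\mathbf u$.

Fix an adapted family $\mathcal L_k$ for each expert. The space $V_k(\omega)=\{(\mathbf W_k\mathbf v)_t:\mathbf v\in E_\omega\}$ does not depend on $t$, because $E_\omega$ is shift-invariant. Set $V_k(S)=\sum_{\omega\in S}V_k(\omega)$. We say that $\omega$ is *masked* for expert $k$ if $V_k(\omega)\subseteq\overline{V_k(S)}$. This event is increasing in $S$ and occurs whenever $\omega\in S$.

**Lemma 1.** *For any law of $S$,*

$$
\underline\varepsilon\ge\frac1M\sum_{\omega\in\Omega}\mathbb P(\omega\text{ is masked for all experts}).
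$$

*Proof.* Let $a\to\infty$ and let $\mathbf w_a$ be bounded. The vectors $\mathbf g_a=\nabla\psi^\pm(a\mathbf u+\mathbf w_a)$ are bounded and satisfy, for every $\mathbf u'$,

$$
\psi^\pm(a\mathbf u')\ge\psi^\pm(a\mathbf u+\mathbf w_a)+\langle\mathbf g_a,a\mathbf u'-a\mathbf u-\mathbf w_a\rangle.
$$

Division by $a$ shows that their cluster points lie in $\partial h^\pm(\mathbf u)$. If $h^\pm$ has a two-sided derivative at $\mathbf u$ along $\mathbf w$, then $\langle\mathbf g_a,\mathbf w\rangle$ therefore converges to that derivative, whatever the sequence $\mathbf w_a$.

Given $S$, the vector $(\mathbf W_k\mathbf x)_t$ has a density on $V_k(S)$. Suppose that $\omega$ is masked for all experts, and let $\mathbf v\in E_\omega$ be a unit vector. Almost surely, the observation above applies for all $(k,t)$ with $a=1/\sigma$, $\mathbf u=(\mathbf W_k\mathbf x)_t$, $\mathbf w_a=(\mathbf W_k\mathbf e_\sigma)_t$, and $\mathbf w=(\mathbf W_k\mathbf v)_t$. By (7),

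$$
\langle\mathbf e_\sigma,\mathbf v\rangle\to\langle\mathbf z,\mathbf v\rangle-c(\mathbf x,\mathbf v),
$$

where $c$ does not depend on $\mathbf z$. Given $(S,\mathbf x)$, the limit has second moment at least one. We sum over an orthonormal basis of each $E_\omega$ and apply Fatou's lemma. $\square$

Let $\pi_{k,\omega}$ be the probability that $\omega$ is masked for expert $k$. Lemma 1, Harris' inequality, and Jensen's inequality give

$$
\underline\varepsilon\ge\frac1M\sum_\omega\prod_k\pi_{k,\omega}\ge\exp\Big(-\frac1r\sum_kC_k\Big),\qquad C_k=p\sum_\omega\ln\frac1{\pi_{k,\omega}}.\tag{9}
$$

The next two lemmas bound $C_k$.

**Lemma 2.** *Let $S$ have rate $p$, and let $Y$ be a function of $S$ with at most $J$ values. Suppose that each event $B_\omega$ is determined by $Y$ and occurs whenever $\omega\in S$. Then $p\sum_\omega\ln(1/\mathbb P(B_\omega))\le\ln J$.*

*Proof.* The indicators $1_{\omega\in S}$ are independent. The chain rule and the data-processing inequality for mutual information give

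$$
\ln J\ge I(S;Y)\ge\sum_\omega I(1_{\omega\in S};Y)\ge\sum_\omega I(1_{\omega\in S};1_{B_\omega}).
$$

Each term on the right is an average of two relative entropies, between a conditional law of $1_{B_\omega}$ and its marginal law. The one conditioned on $\omega\in S$ has weight $p$ and equals $\ln(1/\mathbb P(B_\omega))$. $\square$

**Lemma 3.** *Let $V(\omega)$ be subspaces of $\mathbb R^d$, and let $\pi_\omega(\alpha)=\mathbb P(V(\omega)\subseteq V(S_\alpha))$, where $S_\alpha$ has rate $\alpha$ and $V(S_\alpha)=\sum_{\omega'\in S_\alpha}V(\omega')$. Then*

$$
p\sum_\omega(1-\pi_\omega(p))\le d,\qquad p\sum_\omega\ln\frac1{\pi_\omega(p)}\le d^2.
$$

*Proof.* Give the frequencies independent uniform labels in $[0,1]$, and let $S_\alpha$ contain those with label at most $\alpha$. Insert the frequencies in the order of their labels. Given that $\omega$ has label $\alpha$, its predecessors are distributed as $S_\alpha\setminus\{\omega\}$. Its insertion thus raises the dimension of the sum with probability at least $1-\pi_\omega(\alpha)$. The dimension rises at most $d$ times, so

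$$
\sum_\omega\int_0^1(1-\pi_\omega(\alpha))\,\mathrm d\alpha\le d.\tag{10}
$$

The first claim follows because $\pi_\omega$ is nondecreasing.

The space $V(S_\alpha)$ is generated by at most $d$ elements of $S_\alpha$. If each element is kept with probability $\theta$, these all survive with probability at least $\theta^d$. Hence, $\pi_\omega(\theta\alpha)\ge\theta^d\pi_\omega(\alpha)$. Since $\pi_\omega$ is a polynomial that is positive on $(0,1]$, this gives $\pi_\omega'/\pi_\omega\le d/\alpha$. Therefore,

$$
\frac{\pi_\omega'}{\pi_\omega}=\pi_\omega'+(1-\pi_\omega)\frac{\pi_\omega'}{\pi_\omega}\le\pi_\omega'+\frac d\alpha(1-\pi_\omega).
$$

We integrate over $[p,1]$ and use $\pi_\omega(1)=1$ to obtain

$$
\ln\frac1{\pi_\omega(p)}\le1-\pi_\omega(p)+\frac dp\int_p^1(1-\pi_\omega)\le\frac dp\int_0^1(1-\pi_\omega).
$$

The second claim follows from (10). $\square$

**Part (a).** Lemma 3 gives $C_k\le d^2$ in (9). Its first claim, Lemma 1, and a union bound over the experts give $\underline\varepsilon\ge1-Kd/r$.

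**Part (b).** Suppose that $V_k(\omega)=\mathbb R$ for exactly $j\ge1$ frequencies, and set $y=(1-p)^j$. These frequencies have $\pi_{k,\omega}=1-y$, and the others have $\pi_{k,\omega}=1$. Since $pj\le\ln(1/y)$, (8) gives $C_k\le(\ln2)^2$. If $j=0$, then $C_k=0$.

**Part (c).** Lemma 2 with $Y=\overline{V_k(S)}$ gives $C_k\le\ln|\mathcal L_k|\le\ln3$. $\square$

### B. Proof of Theorem 1(d)

A system of ties among $(\pm u_i)_{i=1}^d$ is specified by declaring each $u_i$ in turn to be free, zero, or plus or minus an earlier coordinate. There are at most $\prod_{i\le d}2i\le(2d)^d$ choices, and likewise for the second list. Thus, $|\mathcal L_k|\le(2d)^{2d}$. Lemma 2 and (9) give

$$
\ln(1/\underline\varepsilon)\le2\,\frac{Kd}r\ln(2d).\tag{11}
$$

To treat large groups, we need a bound that depends on $Kd/r$ alone.

**Lemma 4.** *Let $(c_\omega)_{\omega\in\Omega}$ be partitions of a set $X$ of size $D$. Let $\mathcal P(S)$ be the common refinement of $(c_\omega)_{\omega\in S}$, with $\mathcal P(\emptyset)=\{X\}$. If $S$ has rate $p$, $\beta=D/r\ge2$, and $\kappa=\lceil576\beta^2\rceil$, then*

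$$
\frac1M\sum_\omega\mathbb P(\mathcal P(S)\text{ refines }c_\omega)\ge\frac14(2e^2\kappa^3)^{-6\beta}.
$$

*Proof.* **Step 1: Many frequencies split off few points.** Given a partition $\mathcal P$, the partition $c_\omega$ cuts each of its classes into parts. In each class, we set aside one largest part by a fixed rule and call the other parts *fragments*. Let $w(\mathcal P,\omega)$ be the total size of the fragments.

Insert the frequencies in random order, as in Lemma 3. The successive fragments that contain a given point shrink by a factor of at least two. Summing over all fragments $A$ ever created, we get

$$
\sum_A|A|^{1/2}=\sum_{j\in X}\sum_{A\ni j}|A|^{-1/2}\le D\sum_{i\ge0}2^{-i/2}\le4D.
$$

The square root is subadditive, and $w(\mathcal P(S_\alpha),\omega)=0$ when $\omega\in S_\alpha$. Conditioning on the label of $\omega$ therefore gives

$$
\int_0^1\sum_\omega\mathbb E\sqrt{w(\mathcal P(S_\alpha),\omega)}\,\mathrm d\alpha\le4D.
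$$

For some $\alpha\le p/3$, the integrand is at most $12D/p=12\beta M$. Let $S^0$ have this rate, and set

$$
\Omega'=\{\omega:w(\mathcal P(S^0),\omega)\le\kappa\},\qquad\gamma=|\Omega'|/M.
$$

Markov's inequality gives $\mathbb E\gamma\ge1/2$.

Let $S^1,S^2$ be further independent sets of rate $p/3$. The union of the three sets has rate at most $p$, so it suffices to prove the bound for $\mathcal P^*=\mathcal P(S^0\cup S^1\cup S^2)$. In Steps 2 and 3, we condition on $S^0$ and take fragments relative to $\mathcal P(S^0)$.

**Step 2: Only a sparse set of pairs matters.** For $j\in X$, let $\Omega_j$ be the set of $\omega\in\Omega'$ for which $j$ lies in a fragment, denoted by $A_\omega(j)$. If $\Omega_j\ne\emptyset$, let $a_{ij}$ be the fraction of $\omega\in\Omega_j$ such that $i\in A_\omega(j)$. Then $\sum_ia_{ij}\le\kappa$.

Call $i$ a *companion* of $j$ if $a_{ij}\ge1/(2\kappa^2)$. The graph $\Gamma$ that joins each point to its companions other than itself has at most $2\kappa^3D$ edges. Define two kinds of increasing events:

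- $G_j$, for $\Omega_j\neq\emptyset$: the class of $j$ in $\mathcal P^*$ contains only companions of $j$;
- $B_\omega$: every edge of $\Gamma$ that is cut by $c_\omega$ is also cut by $\mathcal P(S^1)$.

Let $\omega\in\Omega'$. We claim that $\mathcal P^*$ refines $c_\omega$ if $B_\omega$ holds and $G_j$ holds for all $j$ with $\omega\in\Omega_j$. Otherwise, $c_\omega$ separates two points $i,j$ of one class of $\mathcal P^*$. They share a class of $\mathcal P(S^0)$, so one of them, say $j$, lies in a fragment. By $G_j$, the pair $\{i,j\}$ is an edge of $\Gamma$, which contradicts $B_\omega$.

**Step 3: The probabilities of these events.** Let $Y$ be the set of edges of $\Gamma$ that $\mathcal P(S^1)$ does not cut. By transitivity, an edge of $\Gamma$ lies in $Y$ exactly when its endpoints are connected in a spanning forest of $Y$. Hence, the number of values of $Y$ is at most $\sum_{i\le D}\binom{2\kappa^3D}{i}\le(2e\kappa^3)^D$. By Lemma 2,

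$$
\sum_\omega\ln\frac1{\mathbb P(B_\omega)}\le\frac{3D}p\ln(2e\kappa^3).\tag{12}
$$

Let $\nu_j=p|\Omega_j|/3$. Both $S^1$ and $S^2$ meet $\Omega_j$ with probability at least $(1-e^{-\nu_j})^2$. On this event, pick a uniform element from each intersection. The two elements $\omega_1,\omega_2$ are independent and uniform on $\Omega_j$.

The class of $j$ in $\mathcal P^*$ lies in $A_{\omega_1}(j)\cap A_{\omega_2}(j)$. The expected number of noncompanions in this set is the sum of their $a_{ij}^2$, which is at most $1/(2\kappa)$. Thus,

$$
\mathbb P(G_j)\ge\Big(1-\frac1{2\kappa}\Big)(1-e^{-\nu_j})^2.
$$

Let $\varpi_\omega$ be the conditional probability that $\mathcal P^*$ refines $c_\omega$. Each $\omega\in\Omega'$ belongs to at most $\kappa$ sets $\Omega_j$, so Harris' inequality gives

$$
\varpi_\omega\ge\tfrac12\,\mathbb P(B_\omega)\prod_{j:\,\omega\in\Omega_j}(1-e^{-\nu_j})^2.
$$

By (8), $-2\nu_j\ln(1-e^{-\nu_j})\le1$. Together with (12), this yields

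$$
\sum_{\omega\in\Omega'}\ln\frac1{2\varpi_\omega}\le\frac{3D}p\big(\ln(2e\kappa^3)+1\big)=aM,\qquad a=3\beta\ln(2e^2\kappa^3).
$$

**Step 4: Averaging.** Jensen's inequality gives $M^{-1}\sum_{\omega\in\Omega'}\varpi_\omega\ge\frac\gamma2e^{-a/\gamma}$. The right side, extended by zero at $\gamma=0$, is convex and increasing in $\gamma$. Its expectation over $S^0$ is therefore at least $\frac14e^{-2a}$. $\square$

We apply Lemma 4 to the disjoint union $X$ of the $2K$ lists of forms, so that $D=4Kd$. Two forms share a class of $c_\omega$ if they belong to the same list, say of expert $k$, and agree on $V_k(\omega)$. If $\mathcal P(S)$ refines $c_\omega$, then every tie that holds on $V_k(S)$ holds on $V_k(\omega)$. This means that $\omega$ is masked for all experts.

For $Kd/r\ge1/2$, Lemmas 1 and 4 now give

$$
\ln(1/\underline\varepsilon)\le C\,\frac{Kd}r\ln\Big(2+\frac{Kd}r\Big).
$$

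For $Kd/r<1/2$, the same bound follows from $\underline\varepsilon\ge1-Kd/r$. Together with (11), this proves (d). $\square$

### C. Proof of Theorem 2

**From kernels to risk.** Give all experts the potential $\mu\rho_\mu(\mathbf L\,\cdot)-\mu\rho_{\tau\mu}(\mathbf L\,\cdot)$, either with the $\ell_\infty$-norm and $\mathbf L=\mathbf I$, or with the nuclear norm and $\mathbf L=\mathcal H$. Write $\mathbf L_{k,t}\mathbf v=\mathbf L(\mathbf W_k\mathbf v)_t$.

Let $\Phi_{k,t}$ be the subdifferential of the norm at $\mathbf L_{k,t}\mathbf x$, and let $\mathbf P_{k,t}$ be the orthogonal projector on $\operatorname{span}(\Phi_{k,t}-\Phi_{k,t})$. Define

$$
Z(\mathbf x)=\{\mathbf v:\boldsymbol\Pi\mathbf v=\mathbf v,\ \mathbf P_{k,t}\mathbf L_{k,t}\mathbf v=\mathbf 0\text{ for all }k,t\}.
$$

A rescaling of $\mathbf W$ does not change $Z(\mathbf x)$, so we may normalize the filters at the end of each construction.

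**Lemma 5.** *Let the filters have zero mean and $\|\mathbf W\|_2=1$. For any law of $S$ and any $\delta>0$, there are $\lambda\ge1$, $\tau=2\lambda$, and $\mu>0$ such that $f_\sigma$ is $\frac12$-strongly convex and*

$$
\overline\varepsilon\le\frac{\mathbb E\dim Z(\mathbf x)}{n-1}+\delta.
$$

*Proof.* The gradient of $\mu\rho_{\tau\mu}$ is $(1/\tau)$-Lipschitz, which gives the strong convexity. The map $\mathbf G_\sigma(\mathbf v)=\mathbf v+\lambda\nabla R(\mathbf x/\sigma+\mathbf v)$ is thus $\frac12$-strongly monotone. By (7), for all $\mathbf v$,

$$
\|\mathbf e_\sigma-\mathbf v\|_2\le2\|\mathbf z-\mathbf G_\sigma(\mathbf v)\|_2.\tag{13}
$$

Let $\Phi=\operatorname{argmax}_{\mathcal B}\langle\mathbf u,\cdot\rangle$ be the subdifferential of the norm at $\mathbf u$. The point $\operatorname{Proj}_{\mathcal B}(a\mathbf u+\mathbf w)$ maximizes $a\langle\mathbf u,\mathbf g\rangle-\frac12\|\mathbf g-\mathbf w\|_2^2$ over $\mathbf g\in\mathcal B$. Its cluster points as $a\to\infty$ lie in $\Phi$, and no point of $\Phi$ is closer to $\mathbf w$. It therefore converges to $\operatorname{Proj}_\Phi(\mathbf w)$. With (2), we obtain

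$$
\lim_{\sigma\to0}\mathbf G_\sigma(\mathbf v)=\mathbf v+\lambda\mu\sum_{k,t}\mathbf L_{k,t}^T\Big(\operatorname{Proj}_{\Phi_{k,t}}\frac{\mathbf L_{k,t}\mathbf v}{\mu}-\operatorname{Proj}_{\Phi_{k,t}}\frac{\mathbf L_{k,t}\mathbf v}{\tau\mu}\Big).\tag{14}
$$

The choice $\mathbf v=\mathbf 0$ in (13) and (14) gives $\limsup_{\sigma\to0}\|\mathbf e_\sigma\|_2\le2\|\mathbf z\|_2$ for every $\mu$.

For both norms, the point $\mathbf g_0$ of least Euclidean norm in $\Phi$ lies in the relative interior of $\Phi$:

- For the $\ell_\infty$-norm and $\mathbf u\ne\mathbf 0$, $\Phi$ is the simplex of signed coordinate vectors at the maximal entries, and $\mathbf g_0$ is its barycenter. For $\mathbf u=\mathbf 0$, we have $\Phi=\mathcal B$ and $\mathbf g_0=\mathbf 0$.
- For the nuclear norm at $\mathbf U$, $\Phi$ consists of the matrices $\operatorname{sign}(\mathbf U)+\mathbf Y$, where $\mathbf Y$ is symmetric, has its range in $\ker\mathbf U$, and has spectral norm at most one. Here, $\mathbf g_0=\operatorname{sign}(\mathbf U)$.

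It follows that $\operatorname{Proj}_{\Phi_{k,t}}(\mathbf w)=\mathbf g_0+\mathbf P_{k,t}\mathbf w$ for small $\mathbf w$. Set

$$
\mathbf A=\sum_{k,t}\mathbf L_{k,t}^T\mathbf P_{k,t}\mathbf L_{k,t},\qquad\mathbf e^\circ=\big(\mathbf I+(\lambda-\tfrac12)\mathbf A\big)^{-1}\mathbf z.
$$

For all $\mu$ above a finite threshold $\mu_0(\mathbf x,\mathbf z,\lambda)$, the limit (14) at $\mathbf v=\mathbf e^\circ$ equals $\mathbf z$. Then $\mathbf e_\sigma\to\mathbf e^\circ$ by (13). Since $\|\mathbf e_\sigma-\mathbf z\|_2$ is bounded, the reverse Fatou lemma gives

$$
(n-1)\overline\varepsilon\le\mathbb E\|\boldsymbol\Pi\mathbf e^\circ\|_2^2+4\,\mathbb E\big[\|\mathbf z\|_2^2\,1_{\mu\le\mu_0}\big].
$$

The matrix $\mathbf A$ is positive semidefinite and annihilates constants. Its kernel among zero-mean images is $Z(\mathbf x)$. The first term therefore tends to $\mathbb E\dim Z(\mathbf x)$ as $\lambda\to\infty$. For fixed $\lambda$, the second tends to zero as $\mu\to\infty$. $\square$

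**Choice of the pools.** A *pool* is a subset of $\Omega$. Given a threshold $b$, a frequency is *cleared* if it is inactive and lies in a pool with fewer than $b$ active frequencies.

**Lemma 6.** *Let $\Omega'\subseteq\Omega$ with $p|\Omega'|\le r'$, let $1\le b\le r'$ be an integer, and let $K\ge16r'/b$. There are $K$ pools in $\Omega'$ for which the expected fraction of $\Omega'$ that is not cleared is at most*

$$
p+e^{-r'/3}+\exp(-Kb^2/(32r')).
$$

*Proof.* Set $J=\lceil15r'/b\rceil\le16r'/b$ and $T=\lfloor K/J\rfloor\ge Kb/(32r')$. In each of $T$ independent rounds, assign every frequency independently and uniformly to one of $J$ pools. Leave the remaining pools empty.

By Chernoff's bound, $|S\cap\Omega'|>2r'$ has probability at most $e^{-r'/3}$. Given any other $S$, an inactive frequency shares its pool with at least $b$ active ones with probability at most $(2er'/(bJ))^b\le e^{-b}$ in each round. It thus remains uncleared with probability at most $e^{-bT}$. Some assignment does at least as well as the average. $\square$

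**Part (a).** Take the pools $\Omega_1,\dots,\Omega_K$ of Lemma 6 with $\Omega'=\Omega$, $r'=r$, and $b=\lceil d/2\rceil$. Choose distinct real numbers $\xi_\omega$. For $0\le j\le2b-2$, let channel $j$ of expert $k$ be

$$
\mathbf v\mapsto\sum_{\omega\in\Omega_k}\xi_\omega^j\,\mathbf v_\omega,
$$

which is a zero-mean convolution. Unused channels are zero, here and below. With $\mathbf m(\xi)=(1,\xi,\dots,\xi^{b-1})^T$, we have

$$
\mathbf L_{k,t}\mathbf v=b^{-1/2}\sum_{\omega\in\Omega_k}\mathbf v_\omega(t)\,\mathbf m(\xi_\omega)\mathbf m(\xi_\omega)^T.\tag{15}
$$

Suppose that $|S\cap\Omega_k|<b$. The polynomial $a(\xi)=\prod_{\omega\in S\cap\Omega_k}(\xi-\xi_\omega)$ has a coefficient vector $\mathbf a\in\mathbb R^b$, which lies in the kernel of $\mathbf L_{k,t}\mathbf x$ for all $t$. Hence, $\mathbf a\mathbf a^T$ lies in the range of $\mathbf P_{k,t}$. Every $\mathbf v\in Z(\mathbf x)$ thus satisfies

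$$
\sum_{\omega\in\Omega_k}a(\xi_\omega)^2\,\mathbf v_\omega=\mathbf 0,\tag{16}
$$

so $\mathbf v_\omega=\mathbf 0$ at the inactive frequencies of the pool.

Consequently, $\dim Z(\mathbf x)/(n-1)$ is at most the fraction of uncleared frequencies. Since $e^{-r/3}\le p$, Lemma 5 with $\delta=p$ proves (a).

**Part (c) and the sharp constant.** Apply the same construction with $b=1$. Each expert then has at most one nonzero channel, on which the $\ell_2$, $\ell_\infty$, and scalar potentials with $\mathbf Q=\mathbf I$ coincide. This proves (c).

For the last claim of the theorem, use $T$ rounds of $J=\lfloor K/T\rfloor$ pools. The expected uncleared fraction is at most $p+\mathbb E[(1-(1-1/J)^{|S|})^T]$. It tends to $2^{-T}$ because $|S|/J\to\ln2$ in probability. We apply Lemma 5 with $\delta\to0$. The bound of Theorem 1(b) has the same limit.

**Part (b).** Split $\Omega$ into $q$ classes according to the first coordinate of $\omega$ modulo $q$. Each class has at most $n/q\le3M/q$ elements. Lemma 6, with $r'=3r/q$ and $b=1$, provides pools $\Omega_{1,j},\dots,\Omega_{K,j}$ in class $j$.

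Let $\Delta=(N/q,0)$, and let $\hat v(\omega)$ denote the Fourier coefficients of $\mathbf v$. Define

$$
(\mathbf S_j\mathbf v)(t)=(\boldsymbol\Pi\mathbf v)(t+j\Delta),\qquad(\mathbf C_{k,j}\mathbf v)(t)=\sum_{\omega\in\Omega_{k,j}}\hat v(\omega)\,e^{2\pi\mathrm i\,\omega\cdot t/N}.
$$

For a parameter $\eta>0$ and each $j=0,\dots,q-1$, expert $k$ receives the three zero-mean real channels

$$
\mathbf S_j\mathbf v,\qquad\mathbf S_j\mathbf v+\eta\operatorname{Re}\mathbf C_{k,j}\mathbf v,\qquad\mathbf S_j\mathbf v+\eta\operatorname{Im}\mathbf C_{k,j}\mathbf v.
$$

The set $\Omega$ has $n/q$ frequencies whose first coordinate is $\pm1$ modulo $q$. Except with probability at most $e^{-2r/q}$, one of them is active, which we now assume. Since $q$ is odd, $e^{2\pi\mathrm ij/q}\ne\pm e^{2\pi\mathrm ij'/q}$ for $j\ne j'$. The Gaussian variables $\mathbf x(t+j\Delta)\pm\mathbf x(t+j'\Delta)$ then have positive variance. Almost surely, the $q$ numbers $|\mathbf x(t+j\Delta)|$ are thus distinct and nonzero for every $t$.

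Let $\mathcal T_j$ be the set of pixels at which index $j$ gives the largest of these numbers. It meets every coset of the subgroup generated by $\Delta$. For $\eta$ below a positive threshold that depends on $\mathbf x$, the maximal channels of each expert at $t\in\mathcal T_j$ belong to triple $j$.

If $\Omega_{k,j}$ has no active frequency, then $\mathbf C_{k,j}\mathbf x=\mathbf 0$, and all three channels of that triple are maximal on $\mathcal T_j$. Every $\mathbf v\in Z(\mathbf x)$ has equal responses in these channels, so $\mathbf C_{k,j}\mathbf v$ vanishes on $\mathcal T_j$. Moreover,

$$
(\mathbf C_{k,j}\mathbf v)(t+\Delta)=e^{2\pi\mathrm ij/q}(\mathbf C_{k,j}\mathbf v)(t).
$$

It follows that $\mathbf C_{k,j}\mathbf v=\mathbf 0$ everywhere, so $\mathbf v_\omega=\mathbf 0$ on the pool. The reverse Fatou lemma gives

$$
\limsup_{\eta\to0}\frac{\mathbb E\dim Z(\mathbf x)}{n-1}\le p+e^{-r/q}+e^{-2r/q}+e^{-Kq/(96r)}.
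$$

The two middle terms sum to at most $p^3+p^6\le p$. A small $\eta$ and Lemma 5 with $\delta=p/2$ complete the proof. $\square$

### D. Proof of Corollary 1

Theorem 1(a) gives $F\ge\max\{r/2,\ r\Lambda/d\}\ge r\Lambda/(2m)$. Parts (b) and (c) give the univariate and $\ell_2$ rows. For $\ell_\infty$ potentials, either $F\ge r\Lambda$, or $\min\{d,F/r\}\le m$ and part (d) gives $F\ge r\Lambda/(C\ln(2+m))$.

For the upper bounds, note that $3p\le3\varepsilon/4$ and $e^{-3\Lambda}\le\varepsilon/4$. In parts (a), (b), and (c) of Theorem 2, it therefore suffices to take, respectively,

$$
K=\lceil\max\{32r/d,\ 384r\Lambda/d^2\}\rceil,\qquad K=\lceil288r\Lambda/q\rceil,\qquad K=\lceil96r\Lambda\rceil.
$$

Rounding adds at most $d\le r$ filters. For $\ell_\infty$ potentials, we use (c) if $d\le9$, and (b) with $q\in[d/9,d/3]$ otherwise. $\square$

### E. Proof of Theorem 3

**Part (a).** We may assume that $s\le N$. For each expert, consider the forms $u_i$ and $u_i\pm u_j$ with $i<j$, together with their compositions with $\mathbf Q$ where applicable. There are at most $2d^2$ of them, and every member of $\mathcal L_k$ is an intersection of their kernels.

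Composed with $\mathbf W_k$, each form is an $(s\times s)$ filter. If this filter is nonzero, its frequency response is, up to a monomial, a nonzero bivariate polynomial of degree at most $2(s-1)$ evaluated at pairs of $N$th roots of unity. By the Schwartz–Zippel bound, it has at most $2(s-1)N$ zeros there. The active frequency is a zero with probability at most $2(s-1)N/(N^2-1)\le2s/N$.

With probability at least $1-4Kd^2s/N$, the active frequency avoids the zeros of all these nonzero filters. Any of the forms that vanishes on $V_k(S)$ then vanishes on every $V_k(\omega)$. All frequencies are thus masked for all experts, and Lemma 1 gives the claim.

**Part (b).** Let $\mathbf D$ be the five-point negative Laplacian. Its eigenvalue on $E_\omega$ is

$$
\xi_\omega=4-2\cos(2\pi\omega_1/N)-2\cos(2\pi\omega_2/N)>0.
$$

Take the channels $\mathbf D$, $\mathbf D^2$, and $\mathbf D^3$, which have zero mean and fit in a $(7\times7)$ window. Then (15) holds with $b=2$, the pool $\Omega$, and $\xi_\omega\mathbf v_\omega$ in place of $\mathbf v_\omega$. If $\omega_0$ is the active frequency, the argument for (16) shows that every $\mathbf v\in Z(\mathbf x)$ satisfies

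$$
\sum_\omega\xi_\omega(\xi_\omega-\xi_{\omega_0})^2\,\mathbf v_\omega=\mathbf 0.
$$

Hence, $Z(\mathbf x)$ lies in one eigenspace of $\mathbf D$. For each first coordinate of the frequency, at most two second coordinates give that eigenvalue, so $\dim Z(\mathbf x)\le2N$. Since $2N/(N^2-1)<3/N$, Lemma 5 concludes the proof. $\square$
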